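# Who decides the synchronized value? Heterogeneous multi-agent systems under fast funnel collapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Node-wise funnel coupling can force $N$ scalar heterogeneous agents to agree within an arbitrarily short time. We ask which groups of agents can dictate the agreed value through their initial states. The graph is undirected and connected, and the funnels have a common non-increasing shape, with relative widths that cannot be split into two equal halves. We prove that the agreed value converges as the collapse becomes instantaneous, to a limit independent of the vector fields, the gains and the shape. Each group either cannot move this limit outside the range of the other agents' states, or can place it anywhere. A finite cascade on the graph tells which. This determines exactly when, in this setting, the weighted median conjecture of Lee, Trenn and Shim holds. For equal widths and odd $N$ we obtain three further results. On an unweighted graph with $N\ge25$, the conjecture fails as soon as more than $N+2$ edges of the complete graph are missing. If $\kappa$ is the ratio of the extreme non-zero Laplacian eigenvalues, a dictating group has at least $(N-1)/2-N(\kappa-1)^{2/3}$ members, and the exponent is optimal for weighted graphs. On large periodic square lattices, 29 agents suffice, and their influence is $N^{-1/(\ln4-1)+o(1)}$.

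*Key words:* synchronization, funnel coupling, weighted median, rate-independent systems

## 1 Introduction

### 1.1 The starting point of the emergent behavior

Funnel control (Ilchmann, Ryan, & Sangwin, 2002) keeps an error inside a prescribed time-varying bound. Shim and Trenn (2015) proposed it as a coupling law, and Lee, Trenn, and Shim (2022), cited below as [LTS], proved that it synchronizes heterogeneous scalar agents on any connected undirected graph. They also showed that a network with narrow funnels follows a scalar *emergent dynamics*, provided that this dynamics is contractive. The emergent dynamics does not involve the graph, and it can be designed to reject a minority of outlying vector fields.

Their description lacks an initial condition. When the funnels close quickly, the agents jump to a common value, and the emergent behavior starts from there. In [LTS, Section 3 and Appendix C] this value is conjectured to be the median of the initial states, weighted by the initial funnel widths. The conjecture is verified there for complete graphs of odd order with identical funnels, and for networks with one dominant funnel.

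Under a median, a group controls the outcome precisely when it is a majority. We study the underlying question, which to our knowledge has not been raised: *which groups control the outcome of a fast funnel collapse, and how strongly?*

### 1.2 System class

For $i\in\mathcal N:=\{1,\dots,N\}$, $N\ge2$, consider

$$\dot x_i=f_i(t,x_i)+\mu_i\!\left(\frac{\nu_i(x)}{r_i\psi(t)}\right),\qquad \nu_i(x):=\sum_{j}\alpha_{ij}(x_j-x_i),\qquad x(0)=x^0. \tag{1}$$

The constants $r_i>0$ are the relative funnel widths. We write $r(S):=\sum_{i\in S}r_i$.

**Assumption 1** (graph) The weights $\alpha_{ij}=\alpha_{ji}\ge0$, with $\alpha_{ii}=0$, define a connected graph. ◇

**Assumption 2** (agents) Each $f_i$ is measurable in $t$, locally Lipschitz in the state, and bounded on compact sets of states uniformly in $t$. The equations $\dot\chi=\max_if_i(t,\chi)$ and $\dot\chi=\min_if_i(t,\chi)$ are forward complete. Moreover, $\mu_i(z)=\gamma_i(|z|)z$, where $\gamma_i:[0,1)\to(0,\infty)$ is continuous, non-decreasing and unbounded. ◇

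**Assumption 3** (funnel) The shape $\psi:[0,\infty)\to(0,\infty)$ is non-increasing and has a bounded derivative. Its initial value $w_0:=\psi(0)$ satisfies $|\nu_i(x^0)|<r_iw_0$ for all $i$. ◇

**Assumption 4** (no tie) No set $S$ has $r(S)=r(\mathcal N)/2$. ◇

These assumptions are in force throughout. By [LTS, Theorem 2], Assumptions 1–3 imply that solutions exist for all $t\ge0$ and satisfy $|\nu_i(x(t))|<r_i\psi(t)$. Assumption 4 holds for generic widths, and for equal widths it says that $N$ is odd. A set $S$ is a *minority* if $r(S)<r(\mathcal N)/2$, and a *majority* otherwise. The weighted median $\operatorname{med}(x)$ is the unique number $z$ for which $\{i:x_i>z\}$ and $\{i:x_i<z\}$ are both minorities.

### 1.3 Related approaches

Under edge-wise funnel coupling (Lee, Berger, Trenn, & Shim, 2023), the coupling terms cancel in the sum over the agents, so they cannot change the average. System (1) has no such cancellation. The median solvers of Ben-Ameur, Bianchi, and Jakubowicz (2013), of Franceschelli, Giua, and Pisano (2017), and of [LTS] keep each datum permanently in an agent's dynamics. Gossip algorithms such as those of Haeupler, Kaufmann, Ravi, and Schaller (2025) approximate the median by sampling individual values from the whole population. In our problem the data enter only as initial states, and each agent senses only the aggregate $\nu_i$.

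Several of our tools have known origins. The limit process is a rate-independent system (Mielke & Roubíček, 2015), closely related to the sweeping process of Moreau (1977). The cascade of Section 3 is a relative of the boundary sandpile of Aleksanyan and Shahgholian (2019), with the difference that every captured node brings in new mass. Small coalitions that control a network are a classical theme for local majority rules (Peleg, 2002). The lattice exponent comes from a self-similar solution of the second kind in the sense of Barenblatt (1996).

### 1.4 Paper organization and notation

Section 2 constructs the agreed value and proves that (1) selects it. Section 3 characterizes the groups that control it. Section 4 treats the median conjecture, expanders and lattices, with the longer proofs in the appendices.

*Notation:* The Laplacian is $\mathcal L$, so $\nu(x)=-\mathcal Lx$ and $\sum_i\nu_i(x)=0$. Its eigenvalues are $0<\lambda_2\le\dots\le\lambda_N$, and $d_i:=\sum_j\alpha_{ij}$. The indicator vector of $S$ is $1_S$, and $\mathbf 1:=1_{\mathcal N}$. Vector inequalities hold entrywise, and $z_+:=\max\{z,0\}$.

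## 2 Multi-agent systems under fast funnel collapse

In a very short time, only a very large input can move an agent. We therefore expect an agent to rise only while $\nu_i$ is at the upper funnel boundary, and to fall only while it is at the lower one. A network of springs on a rough table behaves in this way when the friction is gradually removed.

To make this precise, parametrize the width as $w(\tau)=w_0e^{-\tau}$, where $w_0>0$ is for now arbitrary. A locally Lipschitz function $Y(\tau)\in\mathbb R^N$, defined on $[0,\tau_1]$ or $[0,\infty)$, is an *upper path* if for every $i$

$$\nu_i(Y)\le r_iw\ \text{ for all }\tau,\qquad Y_i'<0\ \Rightarrow\ \nu_i(Y)\le-r_iw\ \text{ for almost all }\tau. \tag{2}$$

We call $Y$ a *lower path* if $-Y$ is an upper path, and a *collapse path* if it is both.

**Lemma 1** If $X$ is a lower path and $Y$ is an upper path for the same $w$, then $D:=\max_i(X_i-Y_i)$ is non-increasing. ◇

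**Proof.** The function $D$ is locally Lipschitz. Suppose that $D'>0$ at an interior time at which $X$ and $Y$ are differentiable and the implications in their definitions hold. Let $S$ be the set of maximizing indices at that time. For $i\in S$ we have $X_i'-Y_i'=D'>0$, so $X_i'>0$ or $Y_i'<0$. Accordingly,

$$\nu_i(X)\ge r_iw\ge\nu_i(Y)\qquad\text{or}\qquad\nu_i(X)\ge-r_iw\ge\nu_i(Y).$$

On the other hand, $\nu_i(X)-\nu_i(Y)=\sum_j\alpha_{ij}(X_j-Y_j-D)\le0$. Hence $|\nu_i(X)|=r_iw$, and all neighbors of $i$ belong to $S$. Connectivity gives $S=\mathcal N$. Now $\sum_i\nu_i(X)=0$ contradicts Assumption 4. □

We need existence for asymmetric funnels as well. The auxiliary variable $\omega$ in the next proof is adapted from [LTS, Appendix A].

**Lemma 2** Let $r_i^\pm>0$ and $-r_i^-w_0\le\nu_i(x^0)\le r_i^+w_0$ for all $i$. There is $X:[0,\infty)\to\mathbb R^N$ with $X(0)=x^0$, whose entries are Lipschitz with constant $\max x^0-\min x^0$, such that:

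(a) $-r_i^-w\le\nu_i(X)\le r_i^+w$ at all times;

(b) $X_i$ is non-decreasing on every interval where $\nu_i(X)>-r_i^-w$, and non-increasing on every interval where $\nu_i(X)<r_i^+w$;

(c) $\max_iX_i$ is non-increasing and $\min_iX_i$ is non-decreasing. ◇

**Proof.** The function $\beta_i(z):=(z-r_i^+)_+^2-(-z-r_i^-)_+^2$ is $C^1$ and non-decreasing. For $p>0$, solve

$$X_i'=p\,w\,\beta_i(\nu_i(X)/w),\qquad X(0)=x^0,$$

and put $\omega:=X+X'$. Then $\omega(0)=x^0$, and $w'=-w$ gives

$$\omega_i'=p\,\beta_i'(\nu_i(X)/w)\sum_j\alpha_{ij}(\omega_j-\omega_i).$$

This is a linear consensus equation with non-negative coefficients, so the entries of $\omega$ remain in $[\min x^0,\max x^0]$. Since $X'=\omega-X$, so do those of $X$. This yields global existence and the Lipschitz bound, uniformly in $p$.

By the Arzelà–Ascoli theorem, the solutions converge locally uniformly along some sequence $p\to\infty$. The limit satisfies (a), because $|\beta_i|\le(\max x^0-\min x^0)/(pw)$ along the approximations. If the limit has $\nu_i>-r_i^-w$ on a compact interval, then so do the approximations for large $p$, and their $i$-th entries are non-decreasing there. The other half of (b) is symmetric. Finally, a maximal entry has $\nu_i\le0$ and is locally non-increasing by (b). Minimal entries are treated likewise, which proves (c). □

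Take $r^\pm=r$. Lemmas 1 and 2 show that exactly one collapse path $X$ starts from $x^0$ whenever $|\nu_i(x^0)|\le r_iw_0$ for all $i$. Since $\mathcal LX\to0$, part (c) shows that

$$X(\tau)\to c(x^0)\,\mathbf 1\qquad(\tau\to\infty)$$

for some number $c(x^0)$, which we call the *collapse value*. Increasing $w_0$ merely adds an initial interval on which $X$ is constant. Thus $c$ is a function on all of $\mathbb R^N$, determined by the graph and by $r$.

**Lemma 3** The collapse value has the following properties.

(a) If $x\le y$, then $c(x)\le c(y)$.

(b) $c(ax+b\mathbf 1)=a\,c(x)+b$ for all $a,b\in\mathbb R$.

(c) $c(Y(0))\le c(Y(\tau))$ along upper paths, and $c(Y(0))\ge c(Y(\tau))$ along lower paths.

In particular, $c$ is continuous and $\min x\le c(x)\le\max x$. ◇

**Proof.** Part (a) is Lemma 1 with a common large $w_0$. If $X$ is a collapse path for $w$ and $a\ne0$, then $aX+b\mathbf 1$ is one for $|a|w$. This gives (b), the case $a=0$ being trivial.

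For (c), enlarge $w_0$ and prefix a constant piece to the upper path $Y$, so that a collapse path $X$ starts from $Y(0)$. This preserves (2), and Lemma 1 gives $X\le Y$. A tail of a collapse path is a collapse path, so $c(Y(0))=c(X(\tau))\le c(Y(\tau))$. Lower paths follow by a change of sign. Lastly, (a) and (b) imply $|c(x)-c(y)|\le\|x-y\|_\infty$ and the stated bounds. □

**Theorem 4** Under Assumptions 1–4, fix $w_0$ and all data of (1) except $\psi$, and let $X$ be the collapse path from $x^0$. For every $\eta>0$ there is $T^*>0$ such that, for every shape $\psi$ with $\psi(0)=w_0$,

$$\big\|x(t)-X\big(\ln(w_0/\psi(t))\big)\big\|_\infty\le\eta,\qquad 0\le t\le T^*.$$

Consequently, $x(T)\to c(x^0)\mathbf 1$ along every family of shapes and times with $T\to0$ and $\psi(T)\to0$. ◇

**Proof.** For small $\delta>0$, take $X^+$ from Lemma 2 with $(r^-,r^+)=(r,(1-\delta)r)$, and $X^-$ with $(r^-,r^+)=((1-\delta)r,r)$. These families are equi-Lipschitz. As $\delta\to0$, every locally uniform limit satisfies Lemma 2(a),(b) with $r^\pm=r$, and therefore equals $X$. By Lemma 2(c) and the convergence of $X$ to consensus, $X^\pm\to X$ uniformly on $[0,\infty)$. Fix $\delta$ such that $\|X^\pm-X\|_\infty\le\eta/2$ at all times.

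Let $M$ bound all $|f_i|$ on $[\min x^0-\eta,\max x^0+\eta]$. Put $K:=M+\max_i\mu_i(1-\delta/2)$, $T^*:=\eta/(4K)$, and

$$Y^\pm(t):=X^\pm\big(\ln(w_0/\psi(t))\big)\pm(\eta/4+Kt)\mathbf 1 .$$

It suffices to show that $Y^-<x<Y^+$ on $[0,T^*]$. Otherwise there is a first contact time $t^*>0$, and by symmetry we may assume $x_i(t^*)=Y_i^+(t^*)$. As $x\le Y^+$ at that time,

$$-r_i\psi<\nu_i(x)\le\nu_i(Y^+)\le(1-\delta)r_i\psi\qquad\text{at }t^*.$$

On a short interval ending at $t^*$ we thus have $\nu_i(x)\le(1-\delta/2)r_i\psi$, whence $\dot x_i\le K$. On such an interval we also have $\nu_i(Y^+)>-r_i\psi$, so $Y_i^+(t)-Kt$ is non-decreasing by Lemma 2(b). Then $Y_i^+-x_i$ is non-decreasing there. This is impossible, since it is positive before $t^*$ and zero at $t^*$. □

Theorem 4 identifies the quantity in the conjecture of [LTS] for funnels of a common shape. In this setting the conjecture says that $c=\operatorname{med}$.

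**Example 1** Take the path with five nodes, unit weights, $r=\mathbf 1$ and $x^0=(3,2,0,0,0)$. The collapse path is constant for $w\ge2$ and then continues as follows.

| range of $w$ | $X$ | $\nu(X)$ |
|---|---|---|
| $[1,2]$ | $(3,\ 2,\ 1-\frac w2,\ 0,\ 0)$ | $(-1,\ -\frac w2,\ w,\ 1-\frac w2,\ 0)$ |
| $[\frac23,1]$ | $(2+w,\ 2,\ 1-\frac w2,\ 0,\ 0)$ | $(-w,\ \frac w2-1,\ w,\ 1-\frac w2,\ 0)$ |
| $[\frac29,\frac23]$ | $(\frac23+3w,\ \frac23+2w,\ \frac23,\ \frac13-\frac w2,\ 0)$ | $(-w,\ -w,\ \frac{3w}2-\frac13,\ w,\ \frac13-\frac w2)$ |
| $(0,\frac29]$ | $\frac23\mathbf 1+w\,(3,2,0,-2,-3)$ | $(-w,\ -w,\ 0,\ w,\ w)$ |

Condition (2) for $X$ and $-X$ can be read off row by row. Hence $c(x^0)=2/3$, whereas the median is $0$ and the mean is $1$. The conjecture is therefore false in general. ◇

**Remark 1** (ties) Assumption 4 is needed for a limit that is independent of the gains. For two agents with $r_1=r_2$, $f_i=0$ and $\mu_1=a\mu_2$, the quantity $x_1+ax_2$ is conserved, so the outcome depends on $a$. ◇

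## 3 Decisive coalitions

Suppose that the agents of a set $B\subsetneq\mathcal N$ start far above the others. As the funnel closes, they reach its lower boundary and pull on their neighbors. A neighbor that cannot bear this pull is lifted, and later pulls in its turn.

To quantify this, let $g^B$ be the solution of

$$(\mathcal Lg^B)_i=r_i\quad(i\in B),\qquad g_j^B=0\quad(j\notin B).$$

By the maximum principle, $g^B$ is positive on $B$ and non-decreasing with respect to $B$. The *load* on $j\notin B$ is

$$\ell_j(B):=\nu_j(g^B)=\sum_{i\in B}\alpha_{ij}g_i^B,\qquad\text{and we have}\qquad\sum_{j\notin B}\ell_j(B)=r(B). \tag{3}$$

Equivalently, place the mass $r_i$ at each $i\in B$ and move it by the random walk of the graph until it leaves $B$. Then $\ell_j(B)$ is the expected mass arriving at $j$.

Call $j$ *overloaded* if $\ell_j(B)>r_j$, and call $B\subsetneq\mathcal N$ *stable* if it overloads nobody. By (3) and Assumption 4, stable sets are minorities.

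The *cascade* from $B$ adds overloaded agents one at a time, recomputing the loads after each step, until it reaches a stable set or $\mathcal N$. Loads increase with the set, so the cascade cannot leave a stable superset of $B$. Its final set $\overline B$ is therefore independent of the order of the steps, and it is found by solving at most $N$ linear systems. We call $B$ *decisive* if $\overline B=\mathcal N$. Every majority, including $\mathcal N$ itself, is decisive.

**Lemma 5** If $B$ overloads $j$, then $c(1_B)\ge\theta\,c(1_{B\cup\{j\}})$, where

$$\theta:=\frac1{\|g^B\|_\infty}\min\Big\{\min_{i\in B}g_i^B,\ \frac{\ell_j(B)-r_j}{d_j}\Big\}>0.\qquad\diamond$$

**Proof.** Start a collapse path from $g^B$ with a large $w_0>1$, and let $y$ be its value when $w=1$. The constant function $g^B$ is a lower path as long as $w\ge1$, so $y\ge g^B$ by Lemma 1. Hence $r_j\ge\nu_j(y)\ge\ell_j(B)-d_jy_j$. Together these bounds give $y\ge\theta\|g^B\|_\infty1_{B\cup\{j\}}$. By Lemma 3,

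$$\|g^B\|_\infty\,c(1_B)\ge c(g^B)=c(y)\ge\theta\|g^B\|_\infty\,c(1_{B\cup\{j\}}).\qquad\square$$

**Theorem 6** Let Assumptions 1 and 4 hold, and let $B\subsetneq\mathcal N$.

(a) If $B$ is not decisive, then $\min_{i\notin B}x_i\le c(x)\le\max_{i\notin B}x_i$ for every $x\in\mathbb R^N$.

(b) If $B$ is decisive, then $c(1_B)>0$. Moreover, whatever the states outside $B$, a suitable common state of the agents in $B$ makes $c(x)$ equal to any prescribed real number. ◇

**Proof.** (a) The set $A:=\overline B$ is stable. So $a\mathbf 1+wg^A$ is a collapse path for all $a$ and $w_0$, and $c(a\mathbf 1+w_0g^A)=a$. Take $a=\max_{i\notin B}x_i$. For large $w_0$ we have $x\le a\mathbf 1+w_0g^A$, and hence $c(x)\le a$. The lower bound follows by applying this to $-x$.

(b) Apply Lemma 5 along the cascade. Since $c(\mathbf 1)=1$, we obtain $c(1_B)>0$. Now let $x_i=z$ on $B$, and put $a=\min_{i\notin B}x_i$. For $z\ge a$, Lemma 3 gives $c(x)\ge a+(z-a)c(1_B)$, which tends to $\infty$ with $z$. In the same way $c(x)\to-\infty$ as $z\to-\infty$. Continuity of $c$ completes the proof. □

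We call $c(1_B)$ the *influence* of $B$.

**Remark 2** (what the coalition does) The agents in $B$ obey the coupling law and choose only their initial states. As Assumption 3 requires, the initial funnel must be wide enough to admit these states. ◇

## 4 Discussions on the network topology

### 4.1 Graphs that yield the exact median

**Theorem 7** Let Assumptions 1 and 4 hold.

(a) We have $c=\operatorname{med}$ on $\mathbb R^N$ if and only if every inclusion-maximal minority is stable.

(b) Let $r=\mathbf 1$, let $N$ be odd, and let all $\alpha_{ij}\in\{0,1\}$. If the graph is complete except for a matching, then $c=\operatorname{med}$. Conversely, if $c=\operatorname{med}$ and $N\ge25$, then at most $N+2$ pairs of nodes are non-adjacent. ◇

**Proof of (a).** If all maximal minorities are stable, then no minority is decisive. Theorem 6(a), applied to $\{i:x_i>\operatorname{med}(x)\}$ and to $\{i:x_i<\operatorname{med}(x)\}$, gives $c(x)=\operatorname{med}(x)$. If a maximal minority $B$ is not stable, the first step of its cascade produces a majority. Then $B$ is decisive, and $c(1_B)>0=\operatorname{med}(1_B)$. □

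Part (b) is proved in Appendix A. Its two halves show that, for large odd $N$, the greatest number of edges that can be missing is of order $N$.

For funnels of a common shape, Theorem 7 contains both cases verified in [LTS]. Indeed, if $r_i>r(\mathcal N)/2$, the only maximal minority is $\mathcal N\setminus\{i\}$, and it is stable by (3).

### 4.2 Approximate median on expanders

An approximate form of the conjecture survives on well-connected graphs, even sparse ones. Each step of the cascade adds a fixed amount of Dirichlet energy, and the spectrum limits the total.

**Theorem 8** Let Assumption 1 hold, let $r=\mathbf 1$, let $N$ be odd, and put $\kappa:=\lambda_N/\lambda_2$. Every decisive set $B$ satisfies

$$|B|\ge\frac{N-1}2-N(\kappa-1)^{2/3}. \tag{4}$$

In particular, for every $x$, both $\{i:x_i\ge c(x)\}$ and $\{i:x_i\le c(x)\}$ have at least this many elements. ◇

The proof is in Appendix B. For a fixed even $d\ge4$, the non-trivial adjacency eigenvalues of a random $d$-regular graph are at most $2\sqrt{d-1}+o(1)$ in modulus, with probability tending to one as $N\to\infty$ (Friedman, 2008). For large $d$ this gives $\kappa-1=O(d^{-1/2})$. A decisive set must then contain a fraction $\frac12-O(d^{-1/3})$ of the agents.

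**Example 2** The exponent $2/3$ in (4) cannot be increased, even at the cost of a constant factor. Partition $\mathcal N$ into $B$, $C$, $D$ with $|B|=|C|$ and $|D|=\beta N$, where $0<\beta<1/9$. Use the weight $1+3\beta$ between $B$ and $D$, the weight $1-3\beta$ between $C$ and $D$, and the weight $1$ for all other pairs. With $v:=1_B-1_C$,

$$\mathcal L=NI-\mathbf 1\mathbf 1^\top+3\beta\big(|D|\operatorname{diag}(v)-v1_D^\top-1_Dv^\top\big).$$

The bracket has norm at most $2\sqrt\beta N$. So the non-zero eigenvalues lie within $6\beta^{3/2}N$ of $N$, and $\kappa-1\le16\beta^{3/2}$. The vector $g^B$ is constant on $B$, and every $j\in D$ carries the load

$$\ell_j(B)=\frac{(1+3\beta)|B|}{|B|+(1+3\beta)|D|}>1,$$

the inequality being equivalent to $\beta<1/9$. The cascade thus reaches the majority $B\cup D$, and $B$ is decisive although $|B|=(1-\beta)N/2$. Letting $N\to\infty$ and then $\beta\to0$ proves the claim. ◇

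### 4.3 Influence of a bounded coalition on a lattice

Consider the nearest-neighbor torus $(\mathbb Z/m\mathbb Z)^n$ with odd $m$, unit weights and $r=\mathbf 1$. We identify its nodes with the points $y\in\mathbb Z^n$ satisfying $\|y\|_\infty<m/2$, and write $|y|$ for the Euclidean norm. A fixed finite set $B$ has influence $|B|m^{-n}$ under the mean, and influence $0$ under the median once $m$ is large. The collapse value obeys a different law.

**Theorem 9** Fix $n\ge1$ and a finite set $B\subset\mathbb Z^n$ containing all lattice points with $|y|\le3n/2$. Then $B$ is decisive for all large odd $m$, and as $m\to\infty$ through odd values,

$$c(1_B)=m^{-\sigma_n+o(1)},\qquad \sigma_n=\frac{2(n-2)}{n+2-n\,4^{1/n}}\quad(n\ne2),\qquad\sigma_2=\frac2{\ln4-1}.\qquad\diamond$$

The proof is in Appendix C. It compares the collapse path with a spreading bump that consists of a falling core and a rising shell. The two parts have equal volume, because $\sum_i\nu_i=0$. The velocity must vanish where they meet, and this fixes the exponent.

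On a long odd cycle, three consecutive agents are thus decisive, with influence $N^{-2+o(1)}$. On the square lattice, the 29 agents with $|y|\le3$ are decisive, with influence $N^{-1/(\ln4-1)+o(1)}$, where $1/(\ln4-1)\approx2.589$.

## 5 Conclusion

For funnels of a common shape and without ties, a fast collapse selects a value that depends only on the initial states, the graph and the relative widths. The emergent dynamics is independent of the graph, but its initial condition is not. With equal widths, this value is an exact median on a large unweighted graph only if the graph is almost complete. It is an approximate median on good expanders, and it is controlled by a bounded coalition on periodic lattices. Ties, and funnels whose proportions change during the collapse, are not covered by our results.

## References

Aleksanyan, H., & Shahgholian, H. (2019). Discrete balayage and boundary sandpile. *Journal d'Analyse Mathématique*, 138. arXiv:1607.01525.

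Barenblatt, G. I. (1996). *Scaling, self-similarity, and intermediate asymptotics*. Cambridge University Press.

Ben-Ameur, W., Bianchi, P., & Jakubowicz, J. (2013). Robust consensus in distributed networks using total variation. arXiv:1309.7264.

Franceschelli, M., Giua, A., & Pisano, A. (2017). Finite-time consensus on the median value with robustness properties. *IEEE Transactions on Automatic Control*, 62.

Friedman, J. (2008). A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the American Mathematical Society*, 195.

Haeupler, B., Kaufmann, M., Ravi, R. R., & Schaller, U. (2025). Adversarially-robust gossip algorithms for approximate quantile and mean computations. arXiv:2502.15320.

Ilchmann, A., Ryan, E. P., & Sangwin, C. J. (2002). Tracking with prescribed transient behaviour. *ESAIM: Control, Optimisation and Calculus of Variations*, 7.

Lee, J. G., Berger, T., Trenn, S., & Shim, H. (2023). Edge-wise funnel output synchronization of heterogeneous agents with relative degree one. *Automatica*, 156. arXiv:2110.05330.

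[LTS] Lee, J. G., Trenn, S., & Shim, H. (2022). Synchronization with prescribed transient behavior: Heterogeneous multi-agent systems under funnel coupling. *Automatica*, 141. Numbering refers to the extended version, arXiv:2012.14580.

Mielke, A., & Roubíček, T. (2015). *Rate-independent systems: Theory and application*. Springer.

Moreau, J. J. (1977). Evolution problem associated with a moving convex set in a Hilbert space. *Journal of Differential Equations*, 26.

Peleg, D. (2002). Local majorities, coalitions and monopolies in graphs: A review. *Theoretical Computer Science*, 282.

Shim, H., & Trenn, S. (2015). A preliminary result on synchronization of heterogeneous agents via funnel control. *Proceedings of the 54th IEEE Conference on Decision and Control*.

## A Proof of Theorem 7(b)

Write $N=2k+1$. By part (a), $c=\operatorname{med}$ if and only if all $k$-element sets are stable. For such a set $B$ and $g=g^B$, we have

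$$d_ig_i=1+\sum_l\alpha_{il}g_l\qquad(i\in B). \tag{A.1}$$

If only a matching is missing, every $i\in B$ has at least $k$ neighbors outside $B$. At a maximal entry of $g$, (A.1) then gives $kg_i\le1$. Hence all loads are at most $1$.

For the converse, let $k\ge12$ and suppose that all $k$-element sets are stable. Let $j$ be a node of maximal degree, let $U$ be its set of neighbors, and put $W:=\mathcal N\setminus U$.

Suppose that $|U|<k$. Choose a $k$-element set $B\not\ni j$ containing $U$ and a node at distance two from $j$. By (A.1), $g_i\ge1/|U|$ for all $i\in U$, with at least one strict inequality. So $j$ is overloaded, a contradiction. Therefore $|U|=k+s$ with $0\le s\le k$.

Now let $B\subseteq U$ have $k$ elements. Then $g^\top\mathcal Lg=\sum_ig_i=\ell_j(B)\le1$, and the Cauchy–Schwarz inequality gives

$$k^2=(1_B^\top\mathcal Lg)^2\le1_B^\top\mathcal L1_B .$$

The right-hand side counts the edges leaving $B$. There are $k(k+1)$ pairs between $B$ and its complement, so

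$$\text{at most }k\text{ of these pairs are non-adjacent.} \tag{A.2}$$

Let $p$ and $q$ be the averages, over $i\in U$, of the numbers of non-neighbors of $i$ in $W$ and in $U\setminus\{i\}$, respectively. Averaging (A.2) over $B$, and using the maximality of the degree of $j$, we obtain

$$p+\frac{s}{k+s-1}\,q\le1,\qquad p+q\ge k-s .$$

It follows that $s(k-s)\le k+s-1$, that is, $(s-1)(k-s-2)\le1$. So $s\le1$ or $s\ge k-2$.

*Case $s\le1$.* Since $p\le1$, at most $k+1$ pairs between $U$ and $W$ are non-adjacent. The set $W\setminus\{j\}$ has at least $k-1$ nodes. Two of them, $v$ and $v'$, therefore have together at most $2(k+1)/(k-1)<3$ non-neighbors in $U$. Let $B$ consist of $v$, $v'$ and $k-2$ of their common neighbors in $U$, and put $\ell:=\ell_j(B)=\sum_{i\in B\cap U}g_i$.

All degrees are at most $k+1$. By (A.1), both $(k+1)g_v$ and $(k+1)g_{v'}$ are at least $1+\ell$, and $(k+1)g_i\ge1+g_v+g_{v'}$ for $i\in B\cap U$. Summation yields $(k+1)^2\ell\ge(k-2)(k+3+2\ell)$, and so

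$$\ell\ge\frac{k^2+k-6}{k^2+5}>1 .$$

This case is therefore impossible.

*Case $s\ge k-2$.* Choose a $k$-element set $B\subseteq U$ uniformly at random. It separates a given pair between $U$ and $W$ with probability $k/(k+s)\ge1/2$. It separates a given pair inside $U$ with probability $2ks/((k+s)(k+s-1))$, which is at least $1/2$ because $(k-s)^2\le k+s$. By (A.2), at most $2k$ non-adjacent pairs meet $U$. Since $|W|\le3$, the total number is at most $2k+3=N+2$. □

## B Proof of Theorem 8

Multiplying all weights by a constant leaves the loads unchanged, so assume $\lambda_N=1$. With $\Pi:=I-\mathbf 1\mathbf 1^\top/N$, we have $\Pi/\kappa\preceq\mathcal L\preceq\Pi$. Write $\|v\|_{\mathcal L}^2:=v^\top\mathcal Lv$, and define $\|v\|_\Pi$ likewise.

Let $N=2k+1$, and let $B$ be decisive with $|B|=k-s$, $s\ge1$. Stop the cascade at a set $A$ with $k$ elements. We estimate $\|g^A-g^B\|_{\mathcal L}$ from both sides.

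For $S\subseteq S'\subsetneq\mathcal N$, the vector $\mathcal L(g^{S'}-g^S)$ vanishes on $S$. So $g^{S'}-g^S$ is $\mathcal L$-orthogonal to every vector supported in $S$. In particular, the $s$ increments along the cascade are mutually orthogonal. For a step $S'=S\cup\{j\}$ we have

$$1_{\{j\}}^\top\mathcal L(g^{S'}-g^S)=1+\ell_j(S)>2,\qquad\|1_{\{j\}}\|_{\mathcal L}\le1 .$$

Each increment therefore has norm greater than $2$, and

$$\|g^A-g^B\|_{\mathcal L}\ge2\sqrt s. \tag{B.1}$$

The counterpart of $g^S$ for the matrix $\Pi$ is $h^S:=\frac N{N-|S|}1_S$. It satisfies $\Pi h^S=1$ on $S$ and $\|h^S\|_\Pi^2=N|S|/(N-|S|)$. By the orthogonality above, $g^B$ is the best $\mathcal L$-approximation of $g^A$ among vectors supported in $B$. Hence

$$\|g^A-g^B\|_{\mathcal L}\le\|g^A-h^B\|_{\mathcal L}\le\|g^A-h^A\|_{\mathcal L}+\|h^A-h^B\|_\Pi. \tag{B.2}$$

Put $\vartheta:=2s/N\in(0,1)$. The same orthogonality for $\Pi$ gives

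$$\|h^A-h^B\|_\Pi^2=\|h^A\|_\Pi^2-\|h^B\|_\Pi^2=\frac{N^2s}{(k+1)(k+1+s)}\le\frac{4s}{1+\vartheta}.$$

The vector $v:=g^A-h^A$ is supported in $A$, where $\mathcal Lg^A=\Pi h^A$. Since $\|h^A\|_\Pi\le\sqrt N$ and $\|v\|_\Pi\le\sqrt\kappa\,\|v\|_{\mathcal L}$,

$$\|v\|_{\mathcal L}^2=v^\top(\Pi-\mathcal L)h^A\le(1-\kappa^{-1})\|v\|_\Pi\|h^A\|_\Pi\le(\kappa-1)\sqrt N\,\|v\|_{\mathcal L}.$$

Insert these bounds into (B.2), use (B.1), and divide by $\sqrt N$. This gives

$$\kappa-1\ge\sqrt{2\vartheta}\,\big(1-(1+\vartheta)^{-1/2}\big)\ge(\sqrt2-1)\,\vartheta^{3/2}\ge(s/N)^{3/2}.$$

The middle inequality follows from the concavity of $1-(1+\vartheta)^{-1/2}$ on $[0,1]$. This proves (4).

Finally, if $\{i:x_i\ge c(x)\}$ were not decisive, Theorem 6(a) would give $c(x)<c(x)$. The same argument applies to $\{i:x_i\le c(x)\}$. □

## C Proof of Theorem 9

We show that $c(1_B)=O(m^{-\sigma})$ for every $\sigma\in(0,\sigma_n)$, and that $m^{\sigma}c(1_B)$ is bounded away from zero for large $m$ for every $\sigma>\sigma_n$. The second statement also makes $B$ decisive, by Theorem 6(a). No constant below depends on $m$.

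### C.1 Initial growth

Let $S\supseteq B$ be a finite subset of $\mathbb Z^n$, and let $j$ be a point of least norm outside $S$. The function $P(y):=(|j|^2-|y|^2)/(2n)$ satisfies $\mathcal LP=1$ on $\mathbb Z^n$ and $P\le0$ outside $S$. The maximum principle gives $g^S\ge P$. Summing over the neighbors of $j$ that are closer to the origin, we find

$$\ell_j(S)\ge\sum_{l:\,j_l\ne0}\frac{2|j_l|-1}{2n}\ge\frac{2|j|-n}{2n}>1 .$$

So the cascade covers any fixed ball in finitely many steps. For large $m$, these steps and their constants in Lemma 5 are the same on the torus as on $\mathbb Z^n$. Hence, for every $R_0$, there is $\theta>0$ such that

$$c(1_B)\ge\theta\,c(1_{\{|y|\le R_0\}})\qquad\text{for all large odd }m. \tag{C.1}$$

### C.2 Self-similar paths

For a profile $H$ and $\sigma>0$, set

$$Z_y(\tau):=R^{-\sigma}H(\rho),\qquad\rho:=|y|/R,\qquad R:=R_0e^{\tau/(\sigma+2)},\qquad w=R^{-\sigma-2}. \tag{C.2}$$

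Then $Z_y'$ has the sign of $-G(\rho)$, where $G:=\sigma H+\rho H'$.

Suppose that $H$ is $C^1$, piecewise $C^2$, and an affine function of $\rho^2$ near $0$. Let $q:=H''+(n-1)H'/\rho$ be its radial Laplacian. On $\mathbb Z^n$ we have, uniformly for bounded $\rho$,

$$\operatorname*{ess\,inf}_{|\rho'-\rho|\le1/R}q(\rho')-O(1/R)\ \le\ \frac{\nu_y(Z)}w\ \le\ \operatorname*{ess\,sup}_{|\rho'-\rho|\le1/R}q(\rho')+O(1/R). \tag{C.3}$$

To see this, note that $\nu_y(Z)/w$ is a sum of $n$ second difference quotients of $H(|z|)$ at $z=y/R$, with step $1/R$. The $l$-th quotient is a weighted average, along the corresponding segment, of

$$\partial_l^2H(|z|)=\frac{H'}{|z|}+\Big(q-\frac{nH'}{|z|}\Big)\frac{z_l^2}{|z|^2}.$$

Away from the origin, freeze $H'/|z|$ and $z_l^2/|z|^2$ at the midpoint, at a cost of $O(1/R)$. The sum over $l$ then becomes a convex combination of averages of $q$. Near the origin, $H(|z|)$ is quadratic and the sum equals $q$ exactly. This proves (C.3).

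Our profiles are perturbations of the $C^1$ function $F$ defined by $F(1)=0$ and

$$F'(\rho)=\begin{cases}-\rho/n,&\rho\le\rho_*:=2^{-1/n},\\ (\rho-\rho^{1-n})/n,&\rho\ge\rho_*.\end{cases}$$

Its radial Laplacian is $-1$ for $\rho<\rho_*$ and $+1$ for $\rho>\rho_*$. Integration gives

$$-\frac{\rho_*F'(\rho_*)}{F(\rho_*)}=\rho_*^2\Big/\int_{\rho_*}^1(\rho^{1-n}-\rho)\,d\rho=\sigma_n .$$

Therefore

$$\sigma F(\rho_*)+\rho_*F'(\rho_*)=(\sigma-\sigma_n)F(\rho_*),\qquad F(\rho_*)>0. \tag{C.4}$$

### C.3 Upper bound

Let $0<\sigma<\sigma_n$. For small $\delta>0$, put $b:=(1-\delta)^{-1/n}$. Define $H$ by $H'=F'-\delta\rho/n$ on $[0,b]$ and $H=0$ on $[b,\infty)$. Then $H$ is $C^1$, non-increasing, and positive on $[0,b)$. Its radial Laplacian equals $-1-\delta$ on $(0,\rho_*)$, equals $1-\delta$ on $(\rho_*,b)$, and vanishes beyond $b$.

By (C.4), we can fix $\delta$ so small that $G(\rho_*)<0$. On $(\rho_*,b)$,

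$$nG'(\rho)=\rho^{1-n}\big[(\sigma+2)(1-\delta)\rho^n-(\sigma+2-n)\big].$$

The bracket is increasing, so $G$ takes its maximum over $[\rho_*,b]$ at an endpoint. As $G(b)=0$, there is $\rho_1<\rho_*$ with $G\le0$ on $[\rho_1,\infty)$.

Fix a large $R_0$. By (C.3), we have $\nu_y(Z)\le w$ everywhere, and $\nu_y(Z)\le-w$ wherever $\rho<\rho_1$. Only at the latter points can $Z_y'$ be negative. So $Z$ satisfies (2) on $\mathbb Z^n$. For large $m$ it is also an upper path on the torus up to the time $\tau_1$ at which $R=m/(4b)$, because its support has not yet wrapped around.

We may assume that $B\subseteq\{|y|\le R_0\}$, so that $1_B\le C\,Z(0)$ for a constant $C$. Lemma 3 gives

$$c(1_B)\le C\,c(Z(0))\le C\,c(Z(\tau_1))\le C\,H(0)\,(m/4b)^{-\sigma}.$$

### C.4 Lower bound

Let $\sigma>\sigma_n$. For small $\delta>0$, put $b:=(1+2\delta)^{-1/n}$ and $b':=(1+\delta)^{-1/n}$, so that $\rho_*<b<b'<1$. Define $H$ by $H'=F'+\delta\rho/n$ and $H(b)=0$. Then $H$ is strictly decreasing on $[0,b']$. Its radial Laplacian is $-1+\delta$ below $\rho_*$ and $1+\delta$ above.

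By (C.4), we can fix $\delta$ so small that $G(\rho_*)>0$. Since $G$ decreases on $[0,\rho_*]$, there is $\rho_1\in(\rho_*,b)$ with $G\ge0$ on $[0,\rho_1]$.

Form $Z$ as in (C.2) from the truncated profile that equals $H$ on $[0,b]$ and $0$ beyond. Fix a large $R_0$, with $1/R_0<b'-b$, and distinguish two kinds of points.

- If $\rho>b$, then $Z_y=Z_y'=0$ and $\nu_y(Z)\ge0$.
- If $\rho\le b$, the truncation can only raise the values at the neighbors of $y$, so the lower bound in (C.3) still applies. It gives $\nu_y(Z)\ge-w$, and even $\nu_y(Z)\ge w$ when $\rho>\rho_1$. Only in the latter case can $Z_y'$ be positive.

Thus $Z$ satisfies the conditions for a lower path on $\mathbb Z^n$. On the torus, a neighbor outside $\{\|y\|_\infty<m/2\}$ is replaced by a point of smaller norm. The truncated profile is non-increasing, so this can only increase $\nu_y(Z)$. Hence $Z$ is a lower path on the torus for all $\tau\ge0$.

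Let $\tau_1$ be the time at which $R=\sqrt n\,m$. At that time every node has $\rho\le1/2\le\rho_*$. Also, $Z(0)\le C\,1_{\{|y|\le R_0\}}$ for a constant $C$. By (C.1) and Lemma 3,

$$c(1_B)\ge\frac\theta C\,c(Z(0))\ge\frac\theta C\,c(Z(\tau_1))\ge\frac\theta C\,H(\rho_*)\,(\sqrt n\,m)^{-\sigma}.\qquad\square$$
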